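\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{instance}{Instance}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\title{Chore Cutting: No Deterministic Truthful Proportional Mechanism\\
with Boundedly Many Pieces, for Two or More Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A divisible chore must be shared among $n$ strategic agents with piecewise-constant costs. For two agents it is known that no deterministic truthful mechanism is envy-free, with connected pieces or without. We prove impossibility results for every $n\ge 2$, assuming only proportionality. Our main theorem is that no deterministic truthful proportional mechanism can keep the piece of even one fixed agent within a bounded number of intervals. This holds for agents whose costs are arbitrarily close to uniform. With no restriction on the pieces, we prove the same impossibility for non-bossy mechanisms and for mechanisms with continuous costs. For cake cutting we show that, if one fixed agent always receives boundedly many intervals, no deterministic truthful mechanism guarantees all agents any positive constant fraction of their value, even with free disposal. The case of three or more agents with none of these conditions is left open.
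\end{abstract}

\section{Introduction}
Cake cutting asks how a heterogeneous divisible good should be shared by agents who value its parts differently \cite{Steinhaus}. In chore cutting the resource is a burden: all of it has to be assigned, and everyone prefers to bear less. An allocation of a chore among $n$ agents is \textit{proportional} if nobody bears more than $\frac1n$ of her cost for the whole, and \textit{envy-free} if nobody would rather have another agent's piece. The second property implies the first, and both can be achieved with one interval per agent \cite{Su}.

Costs are private, so a division rule should also be \textit{truthful}: no agent should ever gain by lying. When the rule learns the valuations through Robertson--Webb queries, strong negative results are known for cakes \cite{KLP,BM}. A \textit{direct-revelation mechanism} has more power, since each agent hands it a complete piecewise-constant density. Chen, Lai, Parkes and Procaccia \cite{CLPP} asked whether such a mechanism can be deterministic, truthful and fair. For chores the question reads as follows.

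\medskip
\noindent\textit{For which $n$ is there a deterministic truthful proportional chore-cutting mechanism for $n$ agents with piecewise-constant densities?}
\medskip

Sanpui \cite[Theorems 1 and 2]{Sanpui} shows that no deterministic truthful envy-free mechanism gives connected pieces to two agents, even if they are hungry (their densities are positive). For two agents more can be said. Exchanging the two pieces turns a chore mechanism into a cake mechanism \cite{BHS}, so Tao's impossibility theorem for cakes \cite{Tao,BST} removes the connectivity assumption.

These results do not cover any fixed $n\ge3$. The exchange of pieces is then unavailable. Adding passive agents to a two-agent instance does not help either, because they may absorb any part of the chore, and one agent's piece no longer determines the other's. We know of no earlier result that excludes truthful proportional chore cutting for three or more agents, even with connected pieces.

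\subsection{Our Results}
All mechanisms in this paper are deterministic, and all densities are piecewise constant. For every $n\ge2$, and even for hungry agents, we show that no truthful proportional chore-cutting mechanism has any one of the following properties:
\begin{itemize}
\item some fixed agent always receives at most $k$ intervals, where $k$ is an arbitrary constant (Theorem~\ref{thm:main});
\item the mechanism is non-bossy towards some fixed agent (Theorem~\ref{thm:bossy});
\item the cost of some fixed agent is continuous in each other agent's report (Theorem~\ref{thm:cont}).
\end{itemize}

Theorem~\ref{thm:main} is the main result. Its case $n=2$, $k=1$ contains the two theorems of \cite{Sanpui} just cited. It places no restriction on the pieces of the other $n-1$ agents. It is also quantitative: a truthful proportional mechanism would have to give \textit{each} agent at least $\lfloor b/(20n^3)\rfloor$ intervals on some instance with at most $b$ breakpoints per density.

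Theorems~\ref{thm:bossy} and~\ref{thm:cont} allow arbitrarily many intervals. Every two-agent chore mechanism is non-bossy, so Theorem~\ref{thm:bossy} includes the unrestricted two-agent impossibility as its first case. The new content of all three theorems is for $n\ge3$.

The proof of Theorem~\ref{thm:main} applies to cakes too, and there it rules out every constant approximation. If one fixed agent always receives at most $k$ intervals, then no truthful mechanism guarantees everyone a positive constant fraction of the cake, even if it may discard cake (Theorem~\ref{thm:cake}).

We do not answer the displayed question in full. For $n\ge3$, a truthful proportional mechanism with none of the three properties is not excluded.

\subsection{Related Work}
Positive results are known for restricted valuations. For piecewise-uniform densities, Chen et al.\ \cite{CLPP} give a truthful envy-free cake mechanism, Bei, Huzhang and Suksompong \cite{BHS} give a truthful envy-free chore mechanism for two agents, and Francis \cite{Francis} gives a truthful proportional chore mechanism for any number of agents. Bu, Song and Tao \cite{BST} give a truthful envy-free cake mechanism for monotone piecewise-constant densities.

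Besides \cite{Sanpui}, the negative results closest to ours are these:
\begin{itemize}
\item Bei et al.\ \cite{BCHTW} exclude truthful envy-free cake mechanisms that use connected pieces, are non-wasteful, or are position-oblivious.
\item Menon and Larson \cite[Theorem 4]{ML} show, for every $n\ge2$, that a truthful cake mechanism with connected pieces cannot guarantee any positive fraction. Theorem~\ref{thm:cake} replaces one interval for every agent by $k$ intervals for a single agent.
\item Bei, Huzhang and Suksompong \cite{BHS} exclude truthful envy-free two-agent chore mechanisms that use connected pieces, are anonymous, or are position-oblivious. This holds already for piecewise-uniform densities.
\item Tao \cite{Tao,BST} excludes all truthful proportional cake mechanisms for two hungry agents. Our proof of Theorem~\ref{thm:bossy} adapts his sequence of instances, with $n-1$ nearly identical agents in the role of his second agent.
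\end{itemize}

Non-bossiness is due to Satterthwaite and Sonnenschein \cite{SS}. For indivisible goods, truthful mechanisms are characterized for two agents when all goods are allocated \cite{ABCM}, and for any number of agents with strict preferences under non-bossiness and neutrality \cite{BMM}.

Our main proof borrows three familiar devices. It starts from the allocation made to uniform agents, as in \cite{ML,Tao,Sanpui}. It uses rapidly decreasing weights to control what an agent takes, as in \cite{ABCM,BMM}. It uses Ramsey's theorem to make a rule depend only on the order of its inputs, as in Yao \cite{Yao}.

\section{Preliminaries}
The chore is $[0,1]$ and the agents are $1,\dots,n$. A \textit{piece} is a finite union of intervals, and pieces that differ in finitely many points are identified. We write $|X|$ for the length of a piece $X$ and $\one_X$ for its indicator function. For a function $f$ we write
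\[
f(X)=\int_X f(x)\,dx .
\]
Agent $i$ has a non-negative piecewise-constant \textit{density} $f_i$, and her cost for $X$ is $f_i(X)$. She is \textit{hungry} if $f_i$ is positive everywhere. A \textit{breakpoint} of a density is a point of $(0,1)$ at which its value changes. The uniform density is $u\equiv1$.

An \textit{allocation} is a partition $(A_1,\dots,A_n)$ of $[0,1]$ into pieces. It is \textit{proportional} if
\[
f_i(A_i)\le \tfrac1n f_i([0,1])\quad\text{for all } i,
\]
and \textit{envy-free} if $f_i(A_i)\le f_i(A_j)$ for all $i,j$. Summing over $j$ shows that envy-freeness implies proportionality. Hence our results on chores apply to envy-free mechanisms as well.

A \textit{mechanism} $\M$ maps each instance $F=(f_1,\dots,f_n)$ to an allocation $(\M_1(F),\dots,\M_n(F))$. We write $(f_j',F_{-j})$ for the instance obtained by replacing $f_j$ with $f_j'$.

\begin{definition}
A mechanism $\M$ is
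\begin{itemize}
\item \textit{proportional} if $\M(F)$ is proportional for every $F$;
\item \textit{truthful} if $f_i(\M_i(F))\le f_i(\M_i(f_i',F_{-i}))$ for all $i$, $F$ and $f_i'$.
\end{itemize}
\end{definition}

\begin{definition}
Fix an agent $i$. We say that
\begin{itemize}
\item agent $i$ \textit{always receives at most $k$ intervals} if every $\M_i(F)$ is a union of at most $k$ intervals;
\item $\M$ is \textit{non-bossy towards $i$} if, for all $j\ne i$, $F$ and $f_j'$,
\[
\M_j(f_j',F_{-j})=\M_j(F)\quad\Longrightarrow\quad \M_i(f_j',F_{-j})=\M_i(F);
\]
\item agent $i$ has \textit{continuous cost} if, for all $j\ne i$ and $F$, we have $f_i(\M_i(f_j',F_{-j}))\to f_i(\M_i(F))$ as $f_j'\to f_j$ uniformly.
\end{itemize}
\end{definition}

The connected piece assumption is the first condition with $k=1$, imposed on all agents. Ordinary non-bossiness is the second condition imposed on all agents.

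In cake cutting, $f_i(X)$ is a value, and the inequality defining truthfulness is reversed. There we allow \textit{free disposal}: the pieces must be disjoint but need not cover $[0,1]$.

\section{Impossibility Results}

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $k\ge1$. There is no deterministic truthful proportional chore-cutting mechanism for $n$ agents under which some fixed agent always receives at most $k$ intervals. For every $\delta\in(0,1)$, this remains true when densities are restricted to have values in $[1-\delta,1]$ and at most $20n^3(k+1)$ breakpoints.
\end{theorem}

We will keep $n-2$ agents uniform and let the other two report small discounts on the uniform cost. Any length that one of these two bears beyond $\frac1n$ then acts as a payment for the discounts she collects. The next lemma concerns the resulting two-agent problem with payments. It does not require the two pieces to cover anything, which is why it applies to every $n$.

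\begin{lemma}\label{lem:main}
Let $p,k$ be positive integers and let $J\subseteq[0,1]$ be an interval of positive length. There is a finite set $\D$ of non-negative piecewise-constant functions with the following properties. It contains $0$, and each member vanishes outside $J$ and has at most $20p^3(k+1)$ breakpoints. Moreover, one cannot assign to every pair of reports $(d_1,d_2)\in\D^2$ disjoint pieces $X_1,X_2$ and real payments $e_1,e_2$ so that all of the following hold:
\begin{itemize}
\item[(a)] for $i=1,2$, each $d_i\in\D$ and each report of the other agent, the gain $d_i(X_i)-e_i$ is maximized over agent $i$'s reports by reporting $d_i$;
\item[(b)] $d_i(X_i)-e_i\ge d_i(J)/p$ for $i=1,2$ at every pair $(d_1,d_2)$;
\item[(c)] $e_1\ge-1-d_2(J)$ at every pair, and $e_2\ge-1$ whenever $d_2=0$;
\item[(d)] $X_1$ is always a union of at most $k$ intervals.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
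Suppose that $\M$ is such a mechanism and that the fixed agent is agent 1. On the instance $(u,\dots,u)$, proportionality forces every piece to have length exactly $\frac1n$. Choose an interval $J\subseteq\M_1(u,\dots,u)$ of positive length, and take $\D$ from Lemma~\ref{lem:main} with $p=n$. Since $\D$ is finite, there is $t>0$ such that $td\le\delta$ everywhere for all $d\in\D$.

For $(d_1,d_2)\in\D^2$ and $i=1,2$, put
\[
X_i=\M_i(u-td_1,\;u-td_2,\;u,\dots,u),\qquad e_i=\frac{|X_i|-1/n}{t}.
\]
For any $d\in\D$, the cost of $X_i$ under the density $u-td$ is
\[
|X_i|-t\,d(X_i)=\tfrac1n-t\bigl(d(X_i)-e_i\bigr),
\]
and the proportional share under this density is $\frac1n-t\,d(J)/n$. So truthfulness gives (a) and proportionality gives (b). Condition (d) holds by assumption.

It remains to check (c). Each of the agents $3,\dots,n$ receives length at most $\frac1n$, and the entire chore is allocated. Hence $e_1+e_2\ge0$. By (b) we have $e_2\le d_2(X_2)\le d_2(J)$, so $e_1\ge-d_2(J)$. Now let $d_2=0$. By reporting $0$, agent 1 would obtain a piece containing $J$ at payment $0$. Thus (a) gives $d_1(X_1)-e_1\ge d_1(J)$. It follows that $e_1\le0$, and therefore $e_2\ge0$.

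All four conditions hold, contradicting Lemma~\ref{lem:main}.
\end{proof}

The idea behind the lemma is as follows. Agent 2 asks for many tiny cells. A piece with few intervals can split only a few of them, so for most cells agent 1 has a report that takes the whole cell together with the gap on its left. We delete cells from agent 2's report one at a time, always at the right end of one growing gap. Ramsey's theorem lets us place this gap where the mechanism seldom protects it. A single report of agent 1 then takes most cells just before they are deleted. These cells add almost nothing to agent 2's gain, which contradicts (b).

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Set
\[
r=2p(k+1),\qquad q=2pr,\qquad m=5p^2r=10p^3(k+1),
\]
and note that $q\le m$. Define positive integers $w_m<\dots<w_1$ by
\begin{equation}\label{eq:w}
w_j=m\Bigl(m^2+m+1+\sum_{i=j+1}^m w_i\Bigr).
\end{equation}
Write $[s]=\{1,\dots,s\}$. The finite Ramsey theorem \cite{Ramsey}, applied once for each size $1,\dots,m$, gives an integer $R$ with the following property. If the non-empty subsets of $[R]$ of size at most $m$ are colored with $2^m$ colors, then there is an $m$-element set $H\subseteq[R]$ such that the color of a non-empty subset of $H$ depends only on its size.

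Cut $J$ into $R$ disjoint intervals $C_1,\dots,C_R$ of equal length, numbered from left to right, and call them \textit{cells}. For an interval $I$ let $\chi_I=\one_I/|I|$, so that $\chi_I(X)$ is the fraction of $I$ lying in $X$. Let $\D$ consist of all sums of at most $m$ terms $w\chi_I$, where each $w$ belongs to $[w_1]$ and the intervals $I$ are disjoint and made of whole cells. This set is finite and contains the empty sum $0$. Each member has at most $2m=20p^3(k+1)$ breakpoints.

Assume that an assignment satisfying (a)--(d) exists. For $B\subseteq[R]$ with $|B|\le m$, let
\[
d_B=\sum_{b\in B}\chi_{C_b}.
\]
Since $d_B(J)=|B|\le m$, condition (c) gives
\begin{equation}\label{eq:subsidy}
e_1(d,d_B)\ge-(m+1)\qquad\text{for all } d\in\D .
\end{equation}
If $B=\{b_1<\dots<b_s\}$, put $b_0=0$. For $a\in[s]$, the $a$-th \textit{block} of $B$ is the interval
\[
I_a(B)=C_{b_{a-1}+1}\cup\dots\cup C_{b_a}.
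\]
Call this block \textit{available} if some $d\in\D$ satisfies $I_a(B)\subseteq X_1(d,d_B)$ and $e_1(d,d_B)\le m^2$. Let $U(B)\subseteq[s]$ be the set of indices of the blocks that are not available.

\begin{instance}
For a given non-empty $B$, agent 2 reports $d_B$ and agent 1 reports
\[
d=m\sum_{a\in U(B)}\chi_{I_a(B)}.
\]
\end{instance}

\begin{proposition}\label{prop:few}
$|U(B)|\le r$.
\end{proposition}

\noindent\textit{Proof of Proposition~\ref{prop:few}.}
Let $X_1$ and $e_1$ be agent 1's piece and payment in Instance 1. By (b),
\[
e_1\le d(X_1)\le m|U(B)|\le m^2 .
\]
So $X_1$ contains no block with index in $U(B)$, as that block would be available. If such a block meets $X_1$ in positive length, its interior must therefore contain an endpoint of one of the intervals of $X_1$. By (d), this happens for at most $2k$ blocks. Hence $d(X_1)\le2km$. Now (b) and \eqref{eq:subsidy} give
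\[
\frac{m|U(B)|}{p}\le d(X_1)-e_1\le 2km+m+1\le 2(k+1)m ,
\]
which proves the proposition.\hfill$\diamond$

\medskip
Color each $B$ by the set $U(B)\subseteq[m]$. By the choice of $R$, there are $H=\{h_1<\dots<h_m\}$ and sets $U_1,\dots,U_m$ such that $U(B)=U_{|B|}$ for all non-empty $B\subseteq H$. Proposition~\ref{prop:few} gives $\sum_s|U_s|\le mr$. Averaging over $[q]$, we can fix an index $a\le q$ such that
\begin{equation}\label{eq:a}
\#\{s\in[m]: a\in U_s\}\le\frac{mr}{q}=\frac{m}{2p}.
\end{equation}
For $j=a,\dots,m+1$, let
\[
B_j=\{h_1,\dots,h_{a-1}\}\cup\{h_j,\dots,h_m\}.
\]
Thus $B_a=H$ and $|B_{m+1}|=a-1$. For $j\le m$, the $a$-th element of $B_j$ is $h_j$, and so
\begin{equation}\label{eq:block}
I_a(B_j)\supseteq C_{h_a}\cup C_{h_{a+1}}\cup\dots\cup C_{h_j}.
\end{equation}
The sets $B_a,\dots,B_m$ have distinct sizes. By \eqref{eq:a}, the block $I_a(B_j)$ is available for all but at most $m/(2p)$ of these $j$.

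\begin{instance}
For a given $j\in\{a,\dots,m\}$, agent 2 reports $d_{B_j}$ and agent 1 reports
\[
d^*=\sum_{i=a}^m w_i\,\chi_{C_{h_i}} ,
\]
which does not depend on $j$. Let $y_j\in[0,1]$ be the fraction of the cell $C_{h_j}$ that agent 2 receives.
\end{instance}

\begin{proposition}\label{prop:take}
If $I_a(B_j)$ is available, then $y_j\le1/m$.
\end{proposition}

\noindent\textit{Proof of Proposition~\ref{prop:take}.}
Agent 1 has a report that obtains $I_a(B_j)$ at payment at most $m^2$. By (a) and \eqref{eq:block}, her gain in Instance 2 is at least $\sum_{i=a}^{j}w_i-m^2$. The two pieces are disjoint, so by \eqref{eq:subsidy} this gain is at most $\sum_{i=a}^m w_i-w_jy_j+m+1$. Comparing the two bounds and using \eqref{eq:w}, we get
\[
w_jy_j\le m^2+m+1+\sum_{i=j+1}^m w_i=\frac{w_j}{m},
\]
which proves the proposition.\hfill$\diamond$

\medskip
Bounding $y_j$ by $1$ for the unavailable blocks, we obtain
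\begin{equation}\label{eq:sum}
\sum_{j=a}^m y_j\le\frac{m}{2p}+1 .
\end{equation}

Let $G(B)$ be agent 2's gain at the pair $(d^*,d_B)$. If $B'\subseteq B$, then agent 2 with true function $d_{B'}$ could report $d_B$. So (a) gives
\[
G(B)\le G(B')+d_{B\setminus B'}\bigl(X_2(d^*,d_B)\bigr).
\]
In particular, $G(B_j)\le G(B_{j+1})+y_j$ for $a\le j\le m$, and $G(B_{m+1})\le G(\emptyset)+a-1$. We also have $G(\emptyset)\le1$ by (c), and $G(H)\ge m/p$ by (b). Together with \eqref{eq:sum}, these give
\[
\frac mp\le G(H)\le 1+(a-1)+\frac m{2p}+1\le q+1+\frac{m}{2p}.
\]
Hence $\frac52pr\le2pr+1$, that is, $pr\le2$. This is false because $r\ge4$.
\end{proof}

In the next two theorems the number of intervals is unrestricted. We need a standard monotonicity property of truthful mechanisms (compare \cite{NR}).

\begin{lemma}\label{lem:mono}
Let $\M$ be a truthful chore-cutting mechanism and let $A=\M_j(F)$. If $f_j'<f_j$ on $A$ and $f_j'>f_j$ outside $A$, then $\M_j(f_j',F_{-j})=A$.
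\end{lemma}

\begin{proof}
Let $A'=\M_j(f_j',F_{-j})$. Truthfulness gives $f_j(A)\le f_j(A')$ and $f_j'(A')\le f_j'(A)$. Adding these yields $\int(f_j'-f_j)(\one_{A'}-\one_A)\le0$. The integrand is positive on the symmetric difference of $A$ and $A'$ and zero elsewhere. So $A'=A$.
\end{proof}

\begin{theorem}\label{thm:bossy}
Let $n\ge2$. No deterministic truthful proportional chore-cutting mechanism for $n$ hungry agents is non-bossy towards even one agent.
\end{theorem}

\begin{proof}
Suppose that $\M$ is truthful, proportional and non-bossy towards agent 1. Put
\[
\alpha=\frac1n,\qquad \sigma=\alpha+\alpha^2,\qquad \gamma=\frac{\alpha^3}{10},\qquad \eta=\gamma^2 .
\]
Let $S=\M_1(u,\dots,u)$, so that $|S|=\alpha$. Let $g=u+\one_S$, so that $g([0,1])=n\sigma$.

Starting from $(u,\dots,u)$, we change the reports of agents $n,n-1,\dots,2$ in this order. At her turn, agent $j$ holds some piece $A_j$, and she changes her report to
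\[
g_j=g+\eta-2\eta\one_{A_j}.
\]
Agent 1 keeps $S$ throughout. Indeed, if she holds $S$ before this step, then $A_j$ is disjoint from $S$, so $g_j<u$ on $A_j$ and $g_j>u$ elsewhere. Agent $j$ keeps $A_j$ by Lemma~\ref{lem:mono}, and then agent 1 keeps $S$ by non-bossiness.

The same reasoning applies if, in the last step, agent 2 changes to $g_2-\one_T$ for any piece $T\subseteq S$, possibly empty. Truthfulness for a uniform agent 1 therefore gives the following fact.
\begin{itemize}
\item[$(*)$] Against $(g_2-\one_T,g_3,\dots,g_n)$, agent 1 receives $S$ if she reports $u$, and she receives length at least $\alpha$ whatever she reports.
\end{itemize}

We also have $|g_j-g|\le\eta$. If agent $j$ reports $g_j$ and receives a piece $P_j$, proportionality gives $g(P_j)\le\sigma+\alpha\eta+\eta|P_j|$. So, in any instance where every agent $j$ of a set $K$ reports $g_j$,
\begin{equation}\label{eq:group}
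\sum_{j\in K}g(P_j)\le|K|\sigma+2\eta .
\end{equation}

\begin{instance}
The reports are $\bigl(\frac{u+g}{2},g_2,\dots,g_n\bigr)$. Let $X$ be agent 1's piece, and from now on let $T=X\cap S$.
\end{instance}

\begin{proposition}\label{prop:X}
$|T|\ge\alpha^2-4\eta$, \ $|X|\le\alpha+2\eta$, \ and $g(X)\le\sigma$.
\end{proposition}

\noindent\textit{Proof of Proposition~\ref{prop:X}.}
Proportionality for agent 1, and \eqref{eq:group} with $K=\{2,\dots,n\}$, give
\[
|X|+\tfrac12|T|\le\alpha+\tfrac12\alpha^2,\qquad |X|+|T|=g(X)\ge\alpha+\alpha^2-2\eta .
\]
Subtracting gives the bound on $|T|$. Substituting that bound into the first inequality gives the bound on $|X|$. Finally, $|X|\ge\alpha$ by $(*)$, so $g(X)=2(|X|+\frac12|T|)-|X|\le\sigma$.\hfill$\diamond$

\medskip
Define $f=u-\frac12\one_T-\gamma\one_{X\setminus T}$.

\begin{instance}
The reports are $(f,g_2,\dots,g_n)$. Call the allocation $(Y_1,\dots,Y_n)$.
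\end{instance}

\begin{proposition}\label{prop:Y}
$g_2(Y_2)\ge\sigma-4\gamma-3\eta$.
\end{proposition}

\noindent\textit{Proof of Proposition~\ref{prop:Y}.}
Agent 1 could obtain $X$ by reporting as in Instance 3. The function $u-f$ is at least $\gamma$ on $X$ and zero elsewhere. Hence
\[
0\ge f(Y_1)-f(X)\ge|Y_1|-|X|+\gamma|X\setminus Y_1| .
\]
In particular $|Y_1|\le|X|$. By $(*)$ and Proposition~\ref{prop:X} we have $|X|-|Y_1|\le2\eta$. Therefore
\[
|Y_1\setminus X|\le|X\setminus Y_1|\le 2\eta/\gamma=2\gamma .
\]
Since $g\le2$, we get $g(Y_1)\le g(X)+4\gamma\le\sigma+4\gamma$. Now \eqref{eq:group} with $K=\{3,\dots,n\}$ gives $g(Y_2)\ge\sigma-4\gamma-2\eta$. Replacing $g$ by $g_2$ loses at most $\eta$.\hfill$\diamond$

\begin{instance}
The reports are $(f,g_2-\one_T,g_3,\dots,g_n)$. Call the allocation $(Z_1,\dots,Z_n)$.
\end{instance}

\begin{proposition}\label{prop:Z}
$g_2(Z_2)\le\sigma-8\gamma+5\eta$.
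\end{proposition}

\noindent\textit{Proof of Proposition~\ref{prop:Z}.}
By $(*)$ and truthfulness,
\[
\alpha-\tfrac12|T\cap Z_1|-\gamma\le f(Z_1)\le f(S)=\alpha-\tfrac12|T| .
\]
So $|T\cap Z_2|\le|T\setminus Z_1|\le2\gamma$. Proportionality for agent 2 and Proposition~\ref{prop:X} give
\[
g_2(Z_2)-|T\cap Z_2|\le\alpha\bigl(1+\alpha+\eta-|T|\bigr)\le\sigma-\alpha^3+5\eta .
\]
Since $\alpha^3=10\gamma$, the proposition follows.\hfill$\diamond$

\medskip
We have $8\eta<4\gamma$, so Propositions~\ref{prop:Y} and~\ref{prop:Z} give $g_2(Z_2)<g_2(Y_2)$. Thus in Instance 4 agent 2 lowers her cost by reporting $g_2-\one_T$. This contradicts truthfulness. Every density used is at least $\frac12$, so all agents are hungry.
\end{proof}

\begin{theorem}\label{thm:cont}
Let $n\ge2$. There is no deterministic truthful proportional chore-cutting mechanism for $n$ hungry agents under which some agent has continuous cost.
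\end{theorem}

\begin{proof}
Let $\M$ be truthful and proportional. By symmetry, it suffices to show that agent 1 does not have continuous cost. Let $\alpha=\frac1n$ and $S=\M_1(u,\dots,u)$, so that $|S|=\alpha$. Let $f=u-\frac12\one_S$.

On the instance $(f,u,\dots,u)$, each uniform agent receives length at most $\alpha$. By truthfulness, agent 1's cost is at most $f(S)=\alpha/2$. Since $f\ge\frac12$, her length is at most $\alpha$ too. So every piece has length exactly $\alpha$, and agent 1's cost is exactly $\alpha/2$.

Now let agent 2 report $u-t\one_S$ with $0<t<1$, and call the allocation $(Y_1,\dots,Y_n)$. Truthfulness for a uniform agent 2 gives $|Y_2|\ge\alpha$. Proportionality gives
\[
|Y_2|-t|Y_2\cap S|\le\alpha-t\alpha^2 .
\]
Hence $|Y_2\cap S|\ge\alpha^2$ and $|Y_2|\le\alpha+t$. Agents $3,\dots,n$ still receive length at most $\alpha$ each, so $|Y_1|\ge\alpha-t$. Also $|Y_1\cap S|\le\alpha-\alpha^2$. Therefore
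\[
f(Y_1)=|Y_1|-\tfrac12|Y_1\cap S|\ge\frac\alpha2+\frac{\alpha^2}{2}-t .
\]
As $t\to0$, agent 2's report tends uniformly to $u$, but agent 1's cost does not tend to $\alpha/2$.
\end{proof}

Lemma~\ref{lem:main} holds for every $p$. For cakes this excludes all constant guarantees.

\begin{theorem}\label{thm:cake}
Let $n\ge2$ and let $p,k$ be positive integers. Even with free disposal, there is no deterministic truthful cake-cutting mechanism for $n$ agents under which agent 1 always receives at most $k$ intervals and each of agents 1 and 2 always receives at least $\frac1p$ of her value for the whole cake. This remains true for hungry agents whose densities have at most $20p^3(k+1)$ breakpoints.
\end{theorem}

\begin{proof}
Suppose that $\M$ is such a mechanism. Take $\D$ from Lemma~\ref{lem:main} with $J=[0,1]$. For $(d_1,d_2)\in\D^2$ and $i=1,2$, put
\[
X_i=\M_i(u+d_1,\;u+d_2,\;u,\dots,u),\qquad e_i=-|X_i| .
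\]
The value of $X_i$ under the density $u+d$ is exactly $d(X_i)-e_i$. So truthfulness gives (a), and the guarantee of $\frac1p$ gives (b). Both payments are at least $-1$, which gives (c). Condition (d) holds by assumption. This contradicts Lemma~\ref{lem:main}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Steinhaus} H. Steinhaus. The problem of fair division. \textit{Econometrica}, 16:101--104, 1948.

\bibitem{Su} F. E. Su. Rental harmony: Sperner's lemma in fair division. \textit{American Mathematical Monthly}, 106:930--942, 1999.

\bibitem{KLP} D. Kurokawa, J. K. Lai and A. D. Procaccia. How to cut a cake before the party ends. In \textit{AAAI}, 2013.

\bibitem{BM} S. Br\^anzei and P. B. Miltersen. A dictatorship theorem for cake cutting. In \textit{IJCAI}, 2015.

\bibitem{CLPP} Y. Chen, J. K. Lai, D. C. Parkes and A. D. Procaccia. Truth, justice, and cake cutting. \textit{Games and Economic Behavior}, 77:284--297, 2013.

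\bibitem{Sanpui} M. A. Sanpui. Chore cutting: Envy and truth. arXiv:2301.09306, 2023.

\bibitem{BHS} X. Bei, G. Huzhang and W. Suksompong. Truthful fair division without free disposal. \textit{Social Choice and Welfare}, 55:523--545, 2020.

\bibitem{Tao} B. Tao. On existence of truthful fair cake cutting mechanisms. In \textit{EC}, 2022.

\bibitem{BST} X. Bu, J. Song and B. Tao. On existence of truthful fair cake cutting mechanisms. \textit{Artificial Intelligence}, 319, 2023. arXiv:2104.07387.

\bibitem{Francis} D. Francis. Strategyproof and proportional chore division for piecewise uniform preferences. arXiv:2204.00456, 2022.

\bibitem{BCHTW} X. Bei, N. Chen, G. Huzhang, B. Tao and J. Wu. Cake cutting: Envy and truth. In \textit{IJCAI}, 2017.

\bibitem{ML} V. Menon and K. Larson. Deterministic, strategyproof, and fair cake cutting. In \textit{IJCAI}, 2017. Theorem numbering follows arXiv:1705.06306.

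\bibitem{SS} M. A. Satterthwaite and H. Sonnenschein. Strategy-proof allocation mechanisms at differentiable points. \textit{Review of Economic Studies}, 48:587--597, 1981.

\bibitem{ABCM} G. Amanatidis, G. Birmpas, G. Christodoulou and E. Markakis. Truthful allocation mechanisms without payments: Characterization and implications on fairness. In \textit{EC}, 2017.

\bibitem{BMM} M. Babaioff and N. Manaker Morag. On truthful mechanisms without Pareto-efficiency: Characterizations and fairness. arXiv:2411.11131, 2024.

\bibitem{Yao} A. C.-C. Yao. Should tables be sorted? \textit{Journal of the ACM}, 28:615--628, 1981.

\bibitem{Ramsey} F. P. Ramsey. On a problem of formal logic. \textit{Proceedings of the London Mathematical Society}, 30:264--286, 1930.

\bibitem{NR} N. Nisan and A. Ronen. Algorithmic mechanism design. \textit{Games and Economic Behavior}, 35:166--196, 2001.

\end{thebibliography}

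\end{document}
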